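# An exact criterion for convergence of the dual greedy algorithm in Bochner spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ganichev and Kalton proved that the weak dual greedy algorithm converges in Banach spaces with property $(\Gamma)$. To each space $X$ with a Gâteaux differentiable norm we attach a modulus $\Gamma_X$, which is bounded exactly when $X$ has $(\Gamma)$. For $1<r<\infty$ and any fixed weakness $0<c\le1$, we show that the algorithm converges in $\ell_r(X)$, or in $L_r(0,1;X)$, if and only if $\int_0^1 da/(a\Gamma_X(a))=\infty$. This condition is strictly weaker than $(\Gamma)$ and also gives convergence in $X$. When $X$ has smoothness of power type, we extend the criterion to nonincreasing weakness sequences and find the worst rate on the convex hull of a dictionary, up to constants in the exponent. Property $(\Gamma)$ itself is shown to be equivalent to polynomial convergence on such hulls in $\ell_r(X)$.

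## Contents

1. Introduction
2. A modulus for property $(\Gamma)$
3. Convergence of the algorithm
4. Slow convergence and divergence
5. Spaces in which the algorithm converges

References

## 1. Introduction

Throughout, $X$ is a nonzero real Banach space with a Gâteaux differentiable norm, and $Jx$ is the norming functional of $x\ne0$. A *dictionary* is a symmetric set $D$ of unit vectors with dense linear span. A *weakness sequence* is a nonincreasing sequence $(c_n)$ in $(0,1]$. A *run* of the weak dual greedy algorithm (WDGA) starts at some $x_0\in X$ and sets $x_n=x_{n-1}-t_nd_n$, where $d_n\in D$ and $t_n>0$ satisfy

$$\langle d_n,Jx_{n-1}\rangle\ge c_n\sup_{d\in D}\langle d,Jx_{n-1}\rangle,\qquad \|x_n\|=\min_{t\ge0}\|x_{n-1}-td_n\|.$$

A run that reaches $0$ stays there. The algorithm *converges in $X$* if every run, for every dictionary, tends to $0$. We allow $c_n\equiv1$, which is the pure dual greedy algorithm.

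In Hilbert space, convergence for $c_n\equiv1$ is due to Jones [5]. Temlyakov [9] showed that $\sum c_n/n=\infty$ is sufficient there, and Livshits and Temlyakov [7] showed that it is necessary (see [8] for nonmonotone sequences). For Banach spaces, Ganichev and Kalton [3], [4] proved convergence for constant weakness under property $(\Gamma)$; a related condition appears in Livshits [6]. Theirs is the general result on the WDGA recorded in the recent survey [11]. For unit vectors put

$$\delta(x,y)=1-\langle x,Jy\rangle .$$

By [4, Proposition 4.1], $X$ has $(\Gamma)$ if and only if $\delta(y,x)\le B\,\delta(x,y)$ for some constant $B$ and all unit $x,y$.

Our aim is to replace $(\Gamma)$ by a condition that is necessary as well as sufficient. For $a>0$, let $\Gamma_X(a)$ be the least $B\ge1$ such that

$$\delta(y,x)\le B\,\delta(x,y)+a\|x-y\|,\qquad \|x\|=\|y\|=1, \tag{1.1}$$

with $\Gamma_X(a)=\infty$ if there is none. This function is nonincreasing, and it is bounded precisely when $X$ has $(\Gamma)$. The relevant condition is of Osgood type:

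$$\int_0^1\frac{da}{a\,\Gamma_X(a)}=\infty . \tag{1.2}$$

Fix $1<r<\infty$ and a measure $\mu$ with $L_r(\mu)$ infinite-dimensional, and write

$$Y=L_r(\mu;X).$$

Our main result (Theorem 5.1) is that, for each $X$ and each constant weakness $0<c\le1$, *the WDGA converges in $Y$ if and only if* (1.2) *holds*. In that case it converges in every closed subspace of $Y$, and so in $X$. The passage to $Y$ is needed for necessity, since the algorithm converges in every smooth finite-dimensional space.

More precise information is carried by the sums

$$\sum_{k\le n}\frac{c_k}{k\,\Gamma_X(1/k)} . \tag{1.3}$$

If $X$ has a modulus of smoothness of power type, the WDGA with weakness $(c_n)$ converges in $Y$ exactly when these sums are unbounded. They also give, up to constants, minus the logarithm of the worst error for $x_0\in\operatorname{conv}D$ (Theorem 5.3).

This identifies what property $(\Gamma)$ means for the algorithm (Theorem 5.4). It is equivalent to polynomial convergence in $Y$ for initial points in $\operatorname{conv}D$. It is also equivalent to convergence in $Y$ for every weakness sequence that works in Hilbert space.

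The upper estimates refine the arguments of [5], [3] and [4], using the bookkeeping of coefficient sums from [1] and [10]. The main work is the converse. As in [7], we push the residual from one coordinate to the next in many small steps. The new ingredient is a small auxiliary motion, built from a single pair of vectors violating (1.1), which makes all these steps greedy at very little cost in norm.

## 2. A modulus for property $(\Gamma)$

For a Gâteaux differentiable convex function $f$, write

$$\Delta_f(u,v)=f(u)-f(v)-\langle u-v,\nabla f(v)\rangle .$$

**Lemma 2.1.** *Let $f(x)=\|x\|^r/r$. There is $C=C(r)$ such that, whenever $\Gamma_X(a)<\infty$,*

$$\Delta_f(v,u)\le C\,\Gamma_X(a)\Delta_f(u,v)+Ca\|u-v\|(\|u\|+\|v\|)^{r-1},\qquad u,v\in X. \tag{2.1}$$

**Proof.** Write $u=\alpha x$ and $v=\beta y$ with $\alpha,\beta\ge0$ and $x,y$ unit vectors. Let $\Delta_0$ correspond to the scalar function $|t|^r/r$. Then

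$$\Delta_f(u,v)=\Delta_0(\alpha,\beta)+\alpha\beta^{r-1}\delta(x,y),\qquad \Delta_f(v,u)=\Delta_0(\beta,\alpha)+\beta\alpha^{r-1}\delta(y,x).$$

We have $\Delta_0(\beta,\alpha)\le C\Delta_0(\alpha,\beta)$ by [4, Theorem 2.3 and Proposition 2.5]. If $\max(\alpha,\beta)\ge2\min(\alpha,\beta)$, then homogeneity and compactness give

$$\beta\alpha^{r-1}\delta(y,x)\le2\max(\alpha,\beta)^r\le C\Delta_0(\alpha,\beta).$$

Otherwise $\beta\alpha^{r-1}\le C\alpha\beta^{r-1}$, and we apply (1.1) together with $\beta\|x-y\|\le2\|u-v\|$. $\square$

By dominated convergence, $\Phi(u)=\|u\|_Y^r/r$ is Gâteaux differentiable, with

$$\langle v,\nabla\Phi(u)\rangle=\int\langle v,\nabla f(u)\rangle\,d\mu .$$

Thus $\nabla\Phi$ is positively homogeneous of degree $r-1$, is additive on disjointly supported vectors, and equals $J$ on the unit sphere.

Given a weakness sequence, put $c(t)=c_{\lceil t\rceil}$ and

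$$h_X(t)=\frac{c(t)}{\Gamma_X(1/t)},\qquad W_X(T)=\int_1^T h_X(t)\frac{dt}{t}.$$

The function $h_X$ is nonincreasing with values in $[0,1]$. Hence $W_X(n)$ differs from (1.3) by at most $1$. For constant weakness, $W_X(\infty)=\infty$ is equivalent to (1.2).

We say that $X$ is *power smooth* if its modulus of smoothness is $O(t^q)$ for some $1<q\le2$. This is equivalent to $J$ being Hölder of order $q-1$ on the unit sphere [2, Section IV.5].

**Proposition 2.2.** *There is $C=C(r)\ge1$ such that $\Gamma_Y(Ca)\le C\,\Gamma_X(a)$, and consequently*

$$W_Y(T)\ge C^{-1}(W_X(T)-\log C).$$

*If $X$ is power smooth, then so is $Y$.*

**Proof.** For unit $u,v\in Y$ we have $\delta(u,v)=\int\Delta_f(u,v)\,d\mu$. Integrating (2.1) and using Hölder's inequality proves the first assertion. It gives $h_Y(t)\ge h_X(Ct)/C$, which yields the second.

If $J$ is Hölder of order $\sigma\le\min(1,r-1)$ on the sphere of $X$, then by homogeneity

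$$\|\nabla f(u)-\nabla f(v)\|\le C'\|u-v\|^\sigma(\|u\|+\|v\|)^{r-1-\sigma}.$$

Hölder's inequality shows that $J$ is Hölder of order $\sigma$ on the sphere of $Y$. $\square$

**Proposition 2.3.** *If (1.2) holds, then $X$ is uniformly smooth and uniformly convex. If $\Gamma_X$ is bounded, then $X$ is power smooth.*

**Proof.** In both cases $\Gamma_X$ is finite everywhere. Take $f=\frac12\|\cdot\|^2$ and unit vectors $x,y$, and set $\psi(t)=\Delta_f(x+ty,x)/t$. This function is nondecreasing and $C^1$ for $t>0$, with $\psi(1)\le3$ and $\psi(6)\ge1$. Also $\Delta_f(x,x+ty)=t^2\psi'(t)$. Applying (2.1) in both orders gives, with $C$ absolute and $B=C\Gamma_X(a)$,

$$\psi\le Bt\psi'+Ca,\qquad t\psi'\le B\psi+Ca,\qquad 0<t\le6 .$$

The first inequality says that $t^{-1/B}(\psi-Ca)$ is nondecreasing, so $\psi(t)\le Ca+3t^{1/B}$ for $t\le1$. Since

$$\|x+ty\|+\|x-ty\|-2\le\Delta_f(x+ty,x)+\Delta_f(x-ty,x),$$

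$X$ is uniformly smooth. If $\Gamma_X$ is bounded, letting $a\to0$ gives power type.

Where $\psi>0$, take $a=\psi(t)$ in the second inequality. This gives $t\psi'\le2C\psi\,\Gamma_X(\psi)$, and hence

$$\int_{\psi(\varepsilon)}^1\frac{da}{a\Gamma_X(a)}\le2C\log(6/\varepsilon),\qquad 0<\varepsilon\le1 .$$

By (1.2), $\psi(\varepsilon)$ has a positive lower bound independent of $x,y$. If $u,v$ are unit vectors with midpoint $m$, then $1-\|m\|^2=\Delta_f(u,m)+\Delta_f(v,m)$. Uniform convexity follows by homogeneity. $\square$

## 3. Convergence of the algorithm

We begin with general convex functions. As in [4], the algorithm for $f$ is obtained by replacing the norm with $f$ and $J$ with $\nabla f$. Write

$$A_n=\sup_{d\in D}\langle d,\nabla f(x_{n-1})\rangle,\qquad a_n=\langle d_n,\nabla f(x_{n-1})\rangle,\qquad s_n=t_1+\dots+t_n .$$

The choice of $t_n$ gives $\langle d_n,\nabla f(x_n)\rangle=0$.

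**Theorem 3.1.** *Let $f$ be continuous, convex and Fréchet differentiable, with $f(x)\to\infty$ as $\|x\|\to\infty$. Let $B:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\int_0^1da/(aB(a))=\infty$. Suppose that*

$$\Delta_f(v,u)\le B(a)\Delta_f(u,v)+a\|u-v\|$$

*whenever $a>0$ and $f(u),f(v)\le f(x_0)$. Then every run from $x_0$ with constant weakness $c$ satisfies $f(x_n)\to\inf f$.*

**Proof.** Suppose not. There are $z\in x_0+\operatorname{span}D$ and $\eta>0$ with $f(x_n)\ge f(z)+\eta$ for all $n$. Choose $b>0$ with $x_0-z\in b\operatorname{conv}D$. Then

$$\eta\le\langle x_{n-1}-z,\nabla f(x_{n-1})\rangle\le(b+s_{n-1})A_n,$$

so $a_n\ge c\eta/(b+s_{n-1})$. Moreover,

$$\Delta_f(x_{n-1},x_n)=f(x_{n-1})-f(x_n),\qquad \Delta_f(x_{n-1},x_n)+\Delta_f(x_n,x_{n-1})=t_na_n .$$

The hypothesis with $a=a_n/2$ therefore gives

$$f(x_{n-1})-f(x_n)\ge \frac{t_na_n}{4B(a_n/2)} .$$

Put $a(s)=c\eta/(b+s)$. Since $a/B(a/2)$ increases with $a$, summation yields

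$$f(x_0)-\inf f\ge\int_0^{\lim s_n}\frac{a(s)}{4B(a(s)/2)}\,ds .$$

The left side is finite, while the integral over $(0,\infty)$ diverges. Hence $\sum t_n<\infty$. It follows that $\inf a_n>0$ and that $(x_n)$ converges. But $\nabla f$ is norm continuous, so $a_n=\langle d_n,\nabla f(x_{n-1})-\nabla f(x_n)\rangle\to0$, a contradiction. $\square$

The tame functions of [4] satisfy the inequality with $B$ constant.

**Corollary 3.2.** *If (1.2) holds, then the WDGA converges in $X$ for every constant weakness.*

**Proof.** The runs for the norm and for $f=\frac12\|\cdot\|^2$ are the same. By Proposition 2.3, $f$ is Fréchet differentiable. By Lemma 2.1, we may take $B(a)=C\Gamma_X(a/C')$, where $C'$ depends on $\|x_0\|$. $\square$

**Theorem 3.3.** *Let $X$ be power smooth and let $(c_n)$ be a weakness sequence. There are $C,\kappa>0$, depending only on $X$, such that every run with $x_0\in\operatorname{conv}D$ satisfies*

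$$\|x_n\|\le Ce^{-\kappa W_X(n)}.$$

*If $W_X(\infty)=\infty$, then the WDGA converges in $X$.*

**Proof.** We consider only indices with $\rho_n=\|x_n\|>0$. Put $y_n=x_n/\rho_n$, and define $A_n,a_n$ using $Jy_{n-1}$. Since $\langle d_n,Jy_n\rangle=0$,

$$\rho_{n-1}-\rho_n=\rho_{n-1}\delta(y_{n-1},y_n),\qquad t_na_n=\rho_{n-1}-\rho_n+\rho_n\delta(y_n,y_{n-1}).$$

Also $\|y_n-y_{n-1}\|\le2t_n/\rho_{n-1}$. Thus (1.1) with $a=a_n/4$ gives

$$\rho_{n-1}-\rho_n\ge\frac{t_na_n}{4\Gamma_X(a_n/4)} . \tag{3.1}$$

Assume for now that, for some $b>0$ and with $b_n=b+s_n$,

$$\rho_{n-1}\le2b_{n-1}A_n\quad\text{for all }n. \tag{3.2}$$

The sequence $u_n=b_n/\rho_n$ is increasing, and $a_n\ge c_n/(2u_{n-1})$. Set

$$\Lambda_n=\log\frac{\rho_{n-1}}{\rho_n},\qquad \beta_n=\frac{c_n}{\Gamma_X(c_n/(8u_{n-1}))}\le1 .$$

By (3.1), $\beta_nt_n/b_{n-1}\le8\Lambda_n$. Since $\log(u_n/u_{n-1})\le t_n/b_{n-1}+\Lambda_n$, we obtain

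$$\beta_n\log(u_n/u_{n-1})\le9\Lambda_n . \tag{3.3}$$

Let $J$ be Hölder of order $q-1$ on the sphere, and let $p=q/(q-1)$. From $a_n=\langle d_n,Jy_{n-1}-Jy_n\rangle$ we get, for some $\eta=\eta(X)>0$,

$$u_n-u_{n-1}\ge t_n/\rho_{n-1}\ge\eta(c_n/u_{n-1})^{p-1}.$$

Hence $u_n^p\ge u_{n-1}^p+\eta c_n^{p-1}$, and so $u_n^p\ge\eta nc_n^{p-1}$. Put $U_n=Ku_n^{2p}$, where $K=\max(\eta^{-2},8^{2p})$.

Call $t\ge1$ *regular* if $c(t)\ge t^{-1/(2p)}$. The other values of $t$ contribute at most $2p$ to $W_X$. For regular $t$, the last estimate gives $U_{\lceil t\rceil}\ge t$.

Suppose $t$ is regular and $U_{k-1}<t\le U_k$. Then $k\le\lceil t\rceil$, so $c_k\ge c(t)$. Also $8u_{k-1}\le t^{1/(2p)}$, so $c_k/(8u_{k-1})\ge1/t$. Therefore $\beta_k\ge h_X(t)$. Every regular $t\le n$ is at most $U_n$, so summing (3.3) gives

$$18p\log(\rho_0/\rho_n)\ge W_X(n)-\log^+U_0-2p . \tag{3.4}$$

If $x_0\in\operatorname{conv}D$, then $x_{n-1}\in(1+s_{n-1})\operatorname{conv}D$, and (3.2) holds with $b=1$. Here $U_0=K\rho_0^{-2p}$ and $\rho_0\le1$, so (3.4) gives the stated rate with $\kappa=1/(18p)$.

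Now let $x_0$ be arbitrary, and suppose $\rho=\inf\rho_n>0$. Choose $b>0$ and $z\in b\operatorname{conv}D$ with $\|x_0-z\|\le\rho/2$. Then

$$\rho_{n-1}=\langle x_{n-1},Jy_{n-1}\rangle\le\rho/2+b_{n-1}A_n,$$

so (3.2) holds again. By (3.4), $W_X(\infty)<\infty$. $\square$

## 4. Slow convergence and divergence

Fix infinitely many disjoint sets of finite positive measure. We identify $\ell_r(X)$ with the subspace of $Y$ consisting of functions that are constant on each of these sets and zero elsewhere.

Finitely supported unit vectors $R_0,\dots,R_N\in\ell_r(X)$ form an *idling sequence with parameters* $(\tau,G,L)$ if, for $1\le k\le N$,

$$\|R_{k-1}-R_k\|=\tau,\qquad \langle R_{k-1}-R_k,JR_{k-1}\rangle=G,\qquad \langle R_{k-1}-R_k,JR_k\rangle=-L,$$

and

$$-L\le\langle R_{k-1}-R_k,JR_m\rangle\le\tfrac34G,\qquad 0\le m\le N,\ m\ne k-1. \tag{4.1}$$

The number $G$ measures how attractive a step is to the algorithm, and $L$ measures its cost in norm.

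**Lemma 4.1.** *For each $0<a\le1$ there are $\tau>0$ and $0\le L\le G$ with*

$$G\ge\tfrac12a^2\tau,\qquad L\le32\,G\left(\frac1{\Gamma_X(a)}+a\right),$$

*such that idling sequences with parameters $(\tau,G,L)$ exist for every length $N$.*

**Proof.** Let $B=\min(\Gamma_X(a),1/a)$. If $B\le16$, take disjointly supported unit vectors. Then $G=L=1$ and $\tau=2^{1/r}$, as required.

Otherwise put $M=\lfloor B/8\rfloor$, so that $M\ge\max(2,B/16)$ and $4M<\Gamma_X(a)$. There are unit vectors $x,y\in X$ such that, with $w=x-y$, $g=\delta(y,x)$ and $\ell=\delta(x,y)$,

$$g>4M\ell+a\|w\| .$$

Let $f=\|\cdot\|^r/r$ and $\varphi(t)=f(y+tw)$. The derivative $\varphi'$ increases from $-\ell$ to $g$ on $[0,1]$ and has integral zero. For $0\le i\le M$, put

$$v_i=y+\frac iMw,\qquad \kappa_i=\varphi'(i/M),\qquad S=\frac1M\sum_{i=0}^M\kappa_i .$$

Comparing the left and right Riemann sums with the integral gives $-\ell/M\le S\le g/M$. Also

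$$\frac{\kappa_{M-1}}M\le\int_{1-1/M}^1\varphi'=-\int_0^{1-1/M}\varphi'\le\ell .$$

Read indices modulo $M+1$. Since $v_M-v_0=w$ and $v_i-v_{i+1}=-w/M$ for $0\le i<M$,

$$F(m):=\sum_{i=0}^M\langle v_i-v_{i+1},\nabla f(v_{i+m})\rangle=\Big(1+\frac1M\Big)\kappa_{M+m}-S .$$

Set $G_0=F(0)$ and $L_0=-F(1)$. The preceding estimates give

$$G_0\ge g,\qquad 0\le L_0\le2\ell+\frac gM\le\frac{2G_0}M,$$

and

$$-L_0\le F(m)\le(M+2)\ell\le\frac{G_0}2,\qquad m\not\equiv0. \tag{4.2}$$

We now go round the cycle $(v_i)$ with random delays, which prevents different steps from coinciding. Give $\Omega=\mathbb Z_{M+1}\times\{0,1\}^N$ the uniform probability, with coordinates $\xi_0,\eta_1,\dots,\eta_N$. Put

$$\xi_k=\xi_0+\eta_1+\dots+\eta_k,\qquad R_k=\nu^{-1}v_{\xi_k},\qquad \nu^r=\frac1{M+1}\sum_{i=0}^M\|v_i\|^r\le1 .$$

These are unit vectors of $L_r(\Omega;X)$, which is isometric to a finite block of $\ell_r(X)$. The norm $\tau=\|R_{k-1}-R_k\|$ does not depend on $k$ or $N$, and $0<\tau\le\|w\|/\nu$.

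The variable $\xi_{k-1}$ is uniform and independent of $(\eta_1,\dots,\eta_N)$. Therefore

$$\langle R_{k-1}-R_k,JR_m\rangle=\vartheta\,\mathbb E\big[F(\xi_m-\xi_{k-1})\mid\eta_k=1\big],\qquad \vartheta=\frac{\nu^{-r}}{2(M+1)} .$$

The cases $m=k-1$ and $m=k$ give $G=\vartheta G_0$ and $L=\vartheta L_0$. For any other $m$, the difference $\xi_m-\xi_{k-1}$ involves some $\eta_i$ with $i\ne k$. It is then zero with conditional probability at most $1/2$, so (4.2) implies (4.1).

Finally, $L\le2G/M\le\min(G,32G/B)$, and $G\ge a\tau/(2(M+1))\ge a^2\tau$. $\square$

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $X$ and every weakness sequence, there are a dictionary $D$ in $Y$, a constant $b>0$, and a run with $x_0\in\operatorname{conv}D$ such that*

$$\|x_n\|\ge b\,e^{-CW_X(n)},\qquad n\ge1 .$$

**Proof.** *Step 1: parameters.* Put $\theta=0.99$, $\varepsilon=10^{-4}$ and $\omega_j=\theta^j$. Let $(\tau_j,G_j,L_j)$ be given by Lemma 4.1 with $a=\omega_j^{1/4}$, and let $H_j=G_j+L_j$. Choose $j_0\ge1$ so that

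$$\omega_j\le\varepsilon,\qquad 2\omega_j^{1/2}\le(\varepsilon/3)^{r-1},\qquad j\ge j_0 .$$

Set $\gamma_{j_0}=1$, and $\gamma_j=c(\theta^{-j})$ for $j>j_0$. For $j\ge j_0$ define

$$\alpha_j=\gamma_j\omega_j,\qquad \lambda_j^{r-1}=\frac{\alpha_j\tau_j}{H_j},\qquad \sigma_j=\lambda_j\tau_j,\qquad N_j=\Big\lceil\frac8{\varepsilon\omega_j\sigma_j}\Big\rceil .$$

Then $\lambda_j\le\varepsilon/3$, $\sigma_j\le1$ and $\lambda_j^rH_j=\alpha_j\sigma_j$. Put $\lambda_{j_0-1}=0$.

Choose idling sequences $R^j_0,\dots,R^j_{N_j}$ with these parameters, supported on disjoint finite blocks $E_j$. Choose unit vectors $e_j$ supported on further distinct coordinates. Leave one coordinate unused.

*Step 2: a sequence on the sphere.* Let $m_j=(1-\lambda_{j-1}^r-\lambda_j^r)^{1/r}$, and put

$$P_j=m_je_j+\lambda_{j-1}R^{j-1}_{N_{j-1}},\qquad Q_j=m_{j+1}e_{j+1}+\lambda_{j+1}R^{j+1}_0 ,$$

omitting the second term of $P_{j_0}$. These two vectors are disjoint, and both have norm $(1-\lambda_j^r)^{1/r}$. The path

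$$q^j(s)=\frac{(1-s)P_j+sQ_j}{((1-s)^r+s^r)^{1/r}},\qquad0\le s\le1,$$

has this same norm throughout and is $8$-Lipschitz. *Stage $j$* consists of the unit vectors

$$\lambda_jR^j_k+q^j(k/N_j),\qquad k=0,\dots,N_j .$$

The last vector of stage $j$ is the first vector of stage $j+1$. Concatenating the stages gives a sequence $y_0,y_1,\dots$. We call the passage from $y_{n-1}$ to $y_n$ *step $n$*.

Stages $i$ and $j$ have disjoint supports when $|i-j|>2$. If step $n$ lies in stage $j>j_0$, then $n>N_{j-1}\ge\theta^{-j}$. Thus in every stage,

$$c_n\le\gamma_j\quad\text{whenever step $n$ lies in stage $j$}. \tag{4.3}$$

*Step 3: the directions.* Put

$$\ell_n=\delta(y_{n-1},y_n),\qquad g_n=\delta(y_n,y_{n-1}),\qquad z_n=y_{n-1}-(1-\ell_n)y_n .$$

Then $\langle z_n,Jy_n\rangle=0$. Suppose that step $n$ is the $k$th step of stage $j$, and write $q_k=q^j(k/N_j)$. Additivity of $\nabla\Phi$ on disjoint vectors gives

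$$\ell_n=\lambda_j^rL_j+\ell_n',\qquad g_n\ge\lambda_j^rG_j,\qquad \ell_n'=\Delta_\Phi(q_{k-1},q_k).$$

Here

$$0\le\ell_n'\le\|q_k-q_{k-1}\|\le\varepsilon\omega_j\sigma_j .$$

The vectors $P_j,Q_j$ span an isometric copy of $\ell_r^2$, so we also have

$$\ell_n'\le C_rN_j^{-\min(r,2)}. \tag{4.4}$$

We can write

$$z_n=\lambda_j(R^j_{k-1}-R^j_k)+\lambda_j^rL_j\,y_n+\zeta_n,\qquad\|\zeta_n\|\le2\varepsilon\omega_j\sigma_j . \tag{4.5}$$

Since $\lambda_j^rL_j\le\omega_j\sigma_j/2$, it follows that $\ell_n\le\varepsilon$ and $|\,\|z_n\|-\sigma_j|\le\varepsilon\sigma_j$. Furthermore,

$$\langle z_n,Jy_{n-1}\rangle=\ell_n+(1-\ell_n)g_n\ge(1-\varepsilon)\alpha_j\sigma_j .$$

Hence $d_n=z_n/\|z_n\|$ satisfies

$$a_n:=\langle d_n,Jy_{n-1}\rangle\ge(1-2\varepsilon)\alpha_j . \tag{4.6}$$

*Step 4: the greedy inequality.* Let step $n$ lie in stage $j$, and let step $m\ne n$ be the $k$th step of stage $i$. We claim that

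$$c_n|\langle d_m,Jy_{n-1}\rangle|\le a_n . \tag{4.7}$$

The left side vanishes if $|i-j|>2$, so assume $|i-j|\le2$.

The restriction of $y_{n-1}$ to $E_i$ has the form $\lambda R^i_l$ with $0\le\lambda\le\lambda_i$. If $i=j$, then $l\ne k-1$ because $m\ne n$. If $i<j$, we may take $l=N_i$, and again $l\ne k-1$. By (4.1), the number

$$\langle\lambda_i(R^i_{k-1}-R^i_k),Jy_{n-1}\rangle$$

therefore lies in $\lambda_i^r[-L_i,\frac34G_i]$ when $i\le j$. In all cases it lies in $\lambda_i^r[-L_i,G_i]$.

Next, $-\varepsilon\le\langle y_m,Jy_{n-1}\rangle\le1$. Indeed, all coefficients of the vectors $e_l$ are nonnegative, and the remaining part of $y_m$ has norm at most $\varepsilon$. Since $L_i\le G_i$, both $(1+\varepsilon)L_i$ and $\frac34G_i+L_i$ are at most $\frac78H_i$. Now (4.5) and $\alpha_i\le\omega_i$ give

$$|\langle d_m,Jy_{n-1}\rangle|\le\frac{\chi+2\varepsilon}{1-\varepsilon}\,\omega_i,\qquad \chi=\begin{cases}7/8,&i\le j,\\1,&i>j.\end{cases}$$

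By (4.3), the left side of (4.7) is at most

$$\frac{7/8+2\varepsilon}{(1-\varepsilon)\theta^2}\,\alpha_j\le0.9\,\alpha_j\quad(i\le j),\qquad \frac{(1+2\varepsilon)\theta}{1-\varepsilon}\,\alpha_j\le0.991\,\alpha_j\quad(i>j).$$

Together with (4.6), this proves (4.7).

*Step 5: the dictionary and the run.* Let $V$ be the space of all $v\in Y$ with $\langle v,Jy_n\rangle=0$ for large $n$. Each coordinate occurs in only finitely many $y_n$. Hence $V$ is dense in $Y$ and contains $y_0$.

Let $w$ be a unit vector on the unused coordinate. For $v\in V$, choose $\varepsilon_v>0$ so small that

$$\|\varepsilon_vv\|\le\tfrac12,\qquad 2\varepsilon_v|\langle v,Jy_{n-1}\rangle|\le a_n\quad\text{for all }n .$$

Let $D$ consist of the vectors $\pm d_n$, $\pm w$ and $\pm(w+\varepsilon_vv)/\|w+\varepsilon_vv\|$. Its span contains $V$, so it is a dictionary. By (4.7),

$$a_n\ge c_n\sup_{d\in D}\langle d,Jy_{n-1}\rangle .$$

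Choose $\rho_0>0$ with $\rho_0y_0\in\operatorname{conv}D$. Set $\rho_n=(1-\ell_n)\rho_{n-1}$ and $x_n=\rho_ny_n$. Then $x_{n-1}-x_n=\rho_{n-1}z_n$ is a positive multiple of $d_n$, and $\langle d_n,Jx_n\rangle=0$. By convexity, $x_n$ minimizes the norm on the ray from $x_{n-1}$ in direction $-d_n$. Thus $(x_n)$ is a run.

*Step 6: the cost.* We have $N_j\le16/(\varepsilon\omega_j\sigma_j)$ and $N_j\ge1/\omega_j$. By (4.4) and Lemma 4.1,

$$\sum_{n\text{ in stage }j}\ell_n\le\frac{16}{\varepsilon}\gamma_j\frac{L_j}{G_j}+C_r\omega_j^{\min(r,2)-1}
\le\frac{512}{\varepsilon}\left(\frac{\gamma_j}{\Gamma_X(\omega_j^{1/4})}+\omega_j^{1/4}\right)+C_r\omega_j^{\min(r,2)-1}.$$

The powers of $\omega_j$ are summable. For $j>j_0$, monotonicity gives

$$\frac{\gamma_j}{\Gamma_X(\omega_j^{1/4})}\le h_X(\theta^{-j/4})\le\frac4{\log(1/\theta)}\int_{\theta^{-(j-1)/4}}^{\theta^{-j/4}}h_X(t)\frac{dt}t .$$

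Every stage $j>j_0$ that has begun by step $n$ satisfies $\theta^{-j}\le n$. Hence

$$\sum_{k\le n}\ell_k\le C_r'+C'W_X(n),$$

with $C'$ absolute. Since $\rho_n\ge\rho_0\exp(-2\sum_{k\le n}\ell_k)$, the proof is complete. $\square$

## 5. Spaces in which the algorithm converges

Recall that $X$ has a Gâteaux differentiable norm and that $Y=L_r(\mu;X)$, where $1<r<\infty$ and $L_r(\mu)$ is infinite-dimensional.

**Theorem 5.1.** *The following are equivalent:*

- (i) *$\int_0^1da/(a\Gamma_X(a))=\infty$.*
- (ii) *For every constant weakness $0<c\le1$, the WDGA converges in every closed subspace of $Y$.*
- (iii) *For some constant weakness $0<c\le1$, the WDGA converges in $Y$.*

**Proof.** By Proposition 2.2, condition (1.2) passes from $X$ to $Y$. It clearly passes to subspaces. So (i) implies (ii) by Corollary 3.2, and (ii) trivially implies (iii). If (i) fails, then $W_X$ is bounded, and Theorem 4.2 gives a run that stays away from $0$. $\square$

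In particular, convergence in $Y$ does not depend on $r$, $\mu$ or $c$. Proposition 2.3 gives a further consequence.

**Corollary 5.2.** *If the WDGA converges in $Y$ for some constant weakness, even $c=1$, then $X$ is uniformly convex and uniformly smooth.*

**Theorem 5.3.** *Let $X$ be power smooth and let $(c_n)$ be a nonincreasing sequence in $(0,1]$. The WDGA with weakness $(c_n)$ converges in $Y$ if and only if*

$$\sum_{n=1}^\infty\frac{c_n}{n\,\Gamma_X(1/n)}=\infty .$$

*Let $\mathcal E_n$ be the supremum of $\|x_n\|$ over all dictionaries $D$ in $Y$ and all runs with $x_0\in\operatorname{conv}D$. There are positive constants $b,C,C',\kappa$, independent of $n$, with*

$$b\,e^{-CW_X(n)}\le\mathcal E_n\le C'e^{-\kappa W_X(n)} .$$

**Proof.** Sufficiency and the upper bound follow from Proposition 2.2 and Theorem 3.3 applied to $Y$. Necessity and the lower bound follow from Theorem 4.2. $\square$

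We can now give two converses to the theorem of Ganichev and Kalton. No smoothness beyond Gâteaux differentiability is assumed.

**Theorem 5.4.** *The following are equivalent:*

- (i) *$X$ has property $(\Gamma)$.*
- (ii) *The WDGA converges in $Y$ for every nonincreasing weakness sequence with $\sum c_n/n=\infty$.*
- (iii) *For some (equivalently, every) constant weakness, each run in $Y$ with $x_0\in\operatorname{conv}D$ satisfies $\|x_n\|=O(n^{-\kappa})$ for some $\kappa>0$.*

**Proof.** Under (i), $\Gamma_X$ is bounded and $X$ is power smooth by Proposition 2.3. Theorem 5.3 then gives (ii), and (iii) for every constant weakness.

Suppose (i) fails, so that $\Gamma_X(a)\to\infty$ as $a\to0$. For any constant weakness we have $W_X(n)=o(\log n)$. The run of Theorem 4.2 therefore violates (iii).

Next choose integers $1=n_0<n_1<\cdots$ with $\Gamma_X(1/n_i)\ge2^i$, such that the ratios $n_{i+1}/n_i$ are nondecreasing and at least $3$. Put $c_1=1$, and $c_n=1/\log(n_{i+1}/n_i)$ for $n_i<n\le n_{i+1}$. Then $\sum c_n/n=\infty$, whereas $W_X(\infty)\le\sum_{i\ge0}2^{-i}$. By Theorem 4.2, (ii) fails. $\square$

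It remains to show that (1.2) is strictly weaker than $(\Gamma)$.

**Proposition 5.5.** *There is a two-dimensional power smooth space $X$ such that $\Gamma_X(a)$ is comparable to $\log(1/a)$ as $a\to0$.*

**Proof.** Let $\varphi$ be even, with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=Ke^{-1/|t|}$, where $K$ is chosen so that $\varphi(1)=1$. Put $f(s,t)=s^2+\varphi(t)$, and let $X$ be the plane with unit ball $\{f\le1\}\subset[-1,1]^2$. Its norm is $C^\infty$ away from $0$, so $X$ is power smooth. For unit vectors,

$$\delta(y,x)=\frac{\Delta_f(y,x)}{\langle x,\nabla f(x)\rangle},\qquad1\le\langle x,\nabla f(x)\rangle\le C .$$

Let $I\subset[-1,1]$ be a nondegenerate interval with endpoints $t,t'$. Put $m=\max(|t|,|t'|)$ and $d=\min(|I|,m^2/2)$. On a subinterval of length $d$ we have $\varphi''\ge\varphi''(m)/e$. Also

$$\int_I\varphi''\le\varphi''(m)\min(|I|,2m^2)\le4d\varphi''(m).$$

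Hence both $\Delta_\varphi(t,t')$ and $\Delta_\varphi(t',t)$ lie between $d^2\varphi''(m)/(2e)$ and $4d|I|\varphi''(m)$. Their ratio is at most $32e/m$. If $1/m\ge\log(2K/a)$, then both are at most $a|I|$. The term $s^2$ contributes symmetrically to $\Delta_f$, so $\Gamma_X(a)\le C\log(1/a)$ for small $a$.

For the lower bound, take $y=(1,0)$ and $x=(\sqrt{1-\varphi(t)},t)$ with $t>0$ small. Integrating $\varphi''$ gives $\varphi'(t)\le t^2\varphi''(t)$, and a second integration gives $\varphi(t)\le t^2\varphi'(t)$. Consequently

$$\delta(x,y)\le t^2\varphi'(t),\qquad \delta(y,x)\ge t\varphi'(t)/C,\qquad\|x-y\|\le Ct .$$

Since $\varphi'(t)\ge\frac12Kte^{-2/t}$, inequality (1.1) forces $\Gamma_X(e^{-3/t})\ge1/(2Ct)$ for small $t$. $\square$

For this $X$, the space $\ell_r(X)$ is isomorphic to $\ell_r$ and fails $(\Gamma)$. Nevertheless the WDGA converges in it for every constant weakness, and for large $n$ the error $\mathcal E_n$ lies between two negative powers of $\log n$. The algorithm does not converge there for $c_n=1/\log(n+2)$, although it does so in Hilbert space.

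**Problem.** Theorem 5.3 assumes that $(c_n)$ is monotone and that $X$ is power smooth. What is the exact criterion when either assumption is dropped?
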